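# The noise threshold of a pseudo-inverse of a line graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A pseudo-inverse of a graph is a root of a nearest line graph. We ask how many random edges can be added to a line graph before its pseudo-inverse stops being the original root, and what the pseudo-inverse becomes afterwards. Let the root have $m$ edges and minimum degree $\delta$, and add each missing edge with probability $p$. For large $\delta$, every root is recovered exactly when $p/(1-p)\le m^{-(2+\varepsilon)/\delta}$, and the constant 2 is best possible. For regular roots of fixed degree $d\ge4$ the threshold is $m^{-2/d}$, and this fails for $d=3$. When the critical degree is large, the pseudo-inverse keeps vertices of high degree and replaces those of low degree by spurious vertices of one predictable degree. This gives an asymptotic formula for the population size estimate based on the pseudo-inverse.

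## 1 Introduction

Line graphs that come from measurements contain false edges. In haplotype phasing, for instance, two genotypes can be consistent by chance. The usual remedy is to edit the observed graph into a line graph and take its root (Halldórsson et al. 2013, Labbé et al. 2021).

Kandanaarachchi, Kilby and Ong (2025) allow both additions and deletions and call the result a pseudo-inverse. They classify the outcomes when one edge is added. In the favourable outcome, which they call *undo*, the original root comes back. Their experiments add one or five random edges, and they use the number of vertices of a pseudo-inverse to estimate a population size.

How many random edges can be undone, and what does the estimate count when there are more? In a large $d$-regular root, $d$ well-placed edges already defeat the pseudo-inverse. Random edges turn out to be far less harmful. Our contributions are as follows.

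1. We prove exact recovery for every root of large minimum degree, up to a noise level with optimal exponent (Theorem 2).
2. For $d$-regular roots with fixed $d\ge4$, we show that the threshold is of order $m^{2-2/d}$ random edges (Theorem 3).
3. We describe the pseudo-inverses past the threshold and count their vertices (Theorem 4).
4. We find a range of noise in which the pseudo-inverse loses almost every true edge, while editing by deletions alone is exact (Section 4).

The main text contains the statements and proof sketches. The appendices contain the full proofs.

## 2 Background and Preliminaries

Graphs are simple, and roots have no isolated vertices. Let $G=(V,E)$ have $n$ vertices, $m$ edges, degrees $d_v$, minimum degree $\delta$ and maximum degree $\Delta$. Put $H=L(G)$. The *star* $S_v$ is the set of edges at $v$.

All line graphs below have vertex set $E$, so all their roots have edge set $E$. Logarithms are natural, $x^+=\max(x,0)$, and "whp" means with probability tending to 1 as $m\to\infty$.

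**Theorem 1** (Krausz 1943). *A family of nonempty subsets of $E$, with repetition allowed, is the family of stars of a graph if and only if every element lies in exactly two members and any two members share at most one element.*

A clique of size at least 4 in a line graph lies inside a star. So $H$ determines $G$ when $\delta\ge4$.

**Definition 1** (Kandanaarachchi et al. 2025). Let $\operatorname{dist}$ count the pairs on which two graphs differ. A **pseudo-inverse** of $\widetilde H$ is a graph $\hat G$ whose line graph $\hat H$ minimises $\operatorname{dist}(\widetilde H,\hat H)$.

Ehounou et al. (2020) studied this minimisation for electrical networks and tested an algorithm by simulation. Barth et al. (2025) proved that it is NP-complete. We know of no earlier recovery threshold for it under random noise.

The closest probabilistic results concern planted subgraphs. Mossel et al. (2023) characterise all-or-nothing transitions for large classes of hidden graphs that are known up to isomorphism. Gaudio et al. (2025) treat a random regular graph of known degree, and Chen and Xu (2016) treat disjoint clusters of known size. A pseudo-inverse is told neither the number of stars nor their sizes, and Theorem 4 shows that this governs how it fails.

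**Definition 2.** Regard a set $C\subseteq E$ as a subgraph of $G$. It has $\kappa(C)$ components, $a(C)$ pairs of disjoint edges and $t(C)$ pairs of edges that meet. For $e=uv\in C$, let $\alpha_C(e)\ge\beta_C(e)$ be the two numbers $|C\cap S_u|$ and $|C\cap S_v|$.

**Lemma 1.**

1. *$\sum_{e\in C}(\alpha_C(e)-2)(\beta_C(e)-1)\le4a(C)$.*
2. *A graph with $s$ edges that has a pair of disjoint edges has at least $s-3$ such pairs.*
3. *In a graph with $N$ vertices and degrees at most $\Delta$, at most $\binom Nh(2\mathrm e\Delta)^k$ sets of $k$ vertices induce exactly $h$ components.*

*Proof.* (1) The term of $e$ is at most the number of three-edge paths in $C$ with middle edge $e$. Two disjoint edges are the ends of at most four such paths.

(2) Fix a disjoint pair, and suppose that $j\le4$ edges meet both its members. These $j$ edges lie on a 4-cycle, so they contain at least $j-2$ disjoint pairs. The total is at least $1+(s-2-j)+(j-2)$.

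(3) Choose one vertex in each component, and choose the component sizes. Then use the standard bound $(\mathrm e\Delta)^j$ on the number of connected $j$-sets through a vertex. ∎

## 3 A pseudo-inverse under random edge additions

**Definition 3 (Randomly augmented $H$).** Let $0<p<1/2$. Form $\widetilde H$ by adding each non-edge of $H$ independently with probability $p$. The added edges are **noise edges**. The noise is **undone** if $H$ is the only line graph nearest to $\widetilde H$.

Our parameters are
$$\theta=\log\frac{1-p}{p},\qquad I=(1-2p)\theta,\qquad d_*=\frac{2\log m}{\theta},\qquad D=\frac{2\log m}{I}=\frac{d_*}{1-2p}.$$
We call $d_*$ the *critical degree*. We will use
$$1-2p=\tanh(\theta/2)\ge\tfrac13\min(\theta,1).\tag{1}$$

Give each non-edge of $H$ the sign $\xi=1$ if it is a noise edge, and $\xi=-1$ otherwise. Let $X(C)$ be the sum of the $a(C)$ signs inside $C$. The *score* of $C$ is $\sigma(C)=t(C)+X(C)$. For any $H'=L(G')$,
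$$\operatorname{dist}(\widetilde H,H')=|E(\widetilde H)|-\sum_C\sigma(C),$$
where $C$ runs over the stars of $G'$. So a pseudo-inverse maximises the total score. Any star can be *dissolved* into singletons, so every star of a pseudo-inverse has $\sigma(C)\ge0$.

Put $a=|E(H')\setminus E(H)|$ and $b=|E(H)\setminus E(H')|$. Let $b_v$ count the lost pairs inside $S_v$, so that $b=\sum_vb_v$. The *gain* of $H'$ is
$$g(H')=\operatorname{dist}(\widetilde H,H)-\operatorname{dist}(\widetilde H,H')=\sum_CX(C)-b.\tag{2}$$

**Lemma 2.** *If $|z|\le1/4$, then $\mathbb E\,\mathrm e^{(1+z)\theta\xi}\le\mathrm e^{(z+2z^2)I}$.*

*Proof.* Let $\Lambda(\tau)=\log\mathbb E\,\mathrm e^{\tau\xi}=\log\cosh(\tau-\theta/2)-\log\cosh(\theta/2)$. Then $\Lambda(\theta)=0$ and $\theta\Lambda'(\theta)=I$. For $\tau\ge3\theta/4$,
$$\theta^2\Lambda''(\tau)\le\theta^2\operatorname{sech}^2(\theta/4)\le4\theta\tanh(\theta/4)\le4I.$$
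Apply Taylor's theorem. ∎

### 3.1 When the noise is undone

**Theorem 2.** *For every $\varepsilon>0$ there are $\delta_0$ and $\eta>0$ such that, if $\delta\ge\max(\delta_0,(1+\varepsilon)d_*)$, the noise is undone with probability $1-O(m^{-\eta})$.*

The condition $\delta\ge(1+\varepsilon)d_*$ says that $p/(1-p)\le m^{-2(1+\varepsilon)/\delta}$. The maximum degree is unrestricted.

*Proof sketch.* We describe a competing line graph by roughly $2b/\delta+O(a/\delta^2)$ symbols from an alphabet of size $O(m)$. Lemma 2 then allows a union bound over descriptions. See Appendix A.

**Theorem 3.** *Fix $d\ge4$. Suppose that $\delta\ge d$ and $\Delta=O(1)$.*

1. *If $pm^{2/d}\to0$, then whp the noise is undone.*
2. *If $pm^{2/d}\to\infty$ and $\Omega(m)$ vertices have degree $d$, then whp $H$ is not a nearest line graph.*

*Part 1 is false for $d=3$. For some cubic graphs, whp $H$ is not nearest as soon as $p\ge3(\log m)/m$.*

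*Proof sketch.* Part 2 comes from relocating one edge. For part 1, we show that the noise edges needed by a rearrangement of stars pay both for its location in $G$ and for the way it joins the pieces. See Appendix B.

### 3.2 The different cases past the threshold

Fix $\varepsilon\in(0,1)$. Call $v$ *light* if $d_v\le(1-\varepsilon)d_*$, and *heavy* if $d_v\ge(1+\varepsilon)\max(d_*,D/2)$. For $p\le1/4$ this maximum equals $d_*$.

**Theorem 4.** *Suppose that $d_*\to\infty$ and $\Delta,D=m^{o(1)}$. Then whp every pseudo-inverse satisfies*
$$\operatorname{dist}(\widetilde H,\hat H)=\operatorname{dist}(\widetilde H,H)-\frac12\sum_vd_v(d_*-d_v)^++o(md_*).\tag{3}$$
*Suppose also that the vertices that are neither light nor heavy have total degree $o(m)$. Then whp, in every pseudo-inverse, each star $C$ outside a family of total size $o(m)$ falls into one of two cases.*

- ***Case I (recovered):*** *$|C\triangle S_v|=o(d_v)$ for a heavy vertex $v$.*
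- ***Case II (phantom):*** *$|C|=(1+o(1))D$, and all but $o(D)$ edges of $C$ meet no other edge of $C$ in $G$.*

*The heavy vertices that are not recovered have total degree $o(m)$, and*
$$|V(\hat G)|=\#\{v\text{ heavy}\}+\frac1D\sum_{v\text{ light}}d_v+o(m/d_*).\tag{4}$$

*Proof sketch.* An end of an edge contributes about $d_v/2$ to the score of its true star. It can contribute about $d_*/2$ to a star built from noise, but only if that star has size about $D$. We show that no other arrangement does as well as the better of these two. See Appendix C.

Suppose $G$ is $d$-regular with $d\to\infty$, $d=m^{o(1)}$ and $d=(1-\varepsilon)d_*$. Then $D=m^{o(1)}$ by (1), and only Case II occurs. So the critical degree in Theorem 2 cannot be lowered by a constant factor.

## 4 Estimating the population size

In haplotype phasing, the vertices of $G$ are ancestral haplotypes and $|V(\hat G)|$ estimates their number. Independent noise is an idealisation of chance consistency. In this model, (4) says that a common haplotype counts once, while a rare one counts only $d_v/D$.

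**Corollary 1.** *Fix $c>0$ and $p\in(0,1/2)$, and put $p_c=1/(1+\mathrm e^{2/c})$. Let $G$ be regular of degree $(c+o(1))\log m$.*

1. *If $p<p_c$, then whp $\hat G=G$.*
2. *If $p>p_c$, then whp $\hat H$ contains only $o(|E(H)|)$ edges of $H$, and $|V(\hat G)|/n\to cI/2$.*

*Proof.* Part 1 is Theorem 2. In part 2 every vertex is light. By Case II, all but $o(m)$ edges of $G$ keep none of their neighbours in $H$. Also, (4) gives $|V(\hat G)|\sim2m/D\sim ncI/2$. ∎

At $p_c$ the estimate therefore jumps from $n$ to $(1-2p_c)n$. The root is still recoverable just past this point. Halldórsson et al. (2013) and Labbé et al. (2021) allow only deletions, and their rule tolerates more noise.

**Proposition 1.** *For every $\varepsilon>0$ there is $\delta_0$ such that, if $\delta\ge\delta_0$ and $p\le m^{-2(1+\varepsilon)/\delta}$, then whp $H$ is the unique line graph with the most edges among the spanning subgraphs of $\widetilde H$.*

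For example, let the degree be $(2+o(1))\log_2m$, so that $p_c=1/3$. The two results give the following limits for the estimate divided by $n$.

| $p$ | 0.30 | 0.35 | 0.40 | 0.45 |
|---|---|---|---|---|
| Pseudo-inverse | 1 | 0.268 | 0.117 | 0.029 |
| Deletions only | 1 | 1 | 1 | 1 |

## 5 Conclusion

The response of a pseudo-inverse to random edges is governed by the critical degree $d_*$. Roots whose degrees are large and safely above $d_*$ are recovered exactly. When $d_*$ is large, vertices below it are replaced by phantoms of degree about $d_*/(1-2p)$, which biases the population estimate downwards.

We have not determined the structure past the threshold when $d_*$ is bounded. For $p>1/4$, degrees between $d_*$ and $D/2$ are covered by (3) but not by (4).

## A Proof of Theorem 2

### A.1 Describing a competitor

**Lemma 3.** *Fix $0<\eta\le1/10$, and let $\delta$ be large in terms of $\eta$. The line graphs $H'\ne H$ can be encoded by distinct nonempty words over an alphabet of size $O(m)$, where the word of $H'$ has length at most*
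$$(2+6\eta)\frac b\delta+\frac{32a}{\eta^2\delta^2}.$$

*Proof.* Fix a root $G'$ of $H'$. A star $C$ of $G'$ is *big at $v$* if $|C\cap S_v|\ge\eta d_v$. At most $2/\eta$ stars are big at $v$. Call $v$ *steady* if some star $C_v$ of $G'$ contains at least $(1-\eta)d_v$ edges of $S_v$. This star is unique, since two stars share at most one edge.

Let $T$ count the pairs $(\{u,v\},C)$ with $u\ne v$ and $C$ big at both. Each gives at least $(\eta\delta-1)(\eta\delta-2)\ge\eta^2\delta^2/2$ pairs of edges of $C$ that are disjoint in $G$, one at $u$ and one at $v$. Such a pair of edges determines $C$ and arises at most four times. Hence $T\le8a/(\eta\delta)^2$.

*Names and labels.* Give the stars of $G'$ distinct names. A star of the form $C_v$ is named after one steady vertex $v$ that gives it. The other stars take names from a fixed set of $2m$ further symbols.

Next we label each half-edge $(e,v)$ of $G$ by a star of $G'$ containing $e$. If $v$ is steady and $e\in C_v$, use $C_v$. If $v$ is not steady and $e$ lies in a star that is big at $v$, use such a star. Call the remaining half-edges *loose*, and let $k_v$ be their number at $v$. Label them so that every edge with a loose half-edge receives both of its stars. At most $T$ edges receive the same label twice.

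*The word.* By default, a half-edge at $v$ is labelled by the star named $v$. The word consists of the following records.

1. For each steady $v$ such that $C_v$ is not named $v$: the vertex and the name of $C_v$. There are at most $T$ such vertices.
2. For each edge with two equal labels: the edge and the name of its other star.
3. For each loose half-edge at a steady vertex: the half-edge and the name of its label.
4. For each unsteady $v$: the vertex, the names of its big stars, a pattern, and the names of the labels of its loose half-edges in a fixed order. The pattern is written in base $m$. It says, for each half-edge at $v$, which big star labels it or that it is loose.

Each symbol carries a tag from a bounded set to show its role. The word determines the two stars of every edge, and so determines $H'$. The empty word gives $H$.

*The length.* Records of types 1 and 2 use at most $4T$ symbols.

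Let $v$ be steady. An edge outside $C_v$ is adjacent in $H'$ to at most two edges of $C_v$. So $b_v\ge k_v((1-\eta)d_v-2)\ge k_v(1-2\eta)\delta$. The type 3 records at $v$ therefore use at most $2b_v/((1-2\eta)\delta)$ symbols.

Let $v$ be unsteady. The edge of a loose half-edge at $v$ loses at least $(1-2\eta)d_v$ neighbours in $S_v$. So $k_v\le2b_v/((1-2\eta)\delta)$.

To bound the rest of its record, put $M=\max_C|C\cap S_v|<(1-\eta)d_v$. If $M\le d_v/3$, then $b_v\ge d_v^2/6$. Otherwise $b_v\ge(d_v-M)(M-2)$. In both cases $b_v\ge\eta d_v^2/4$. Since $m\ge d_v\ge\delta$ are large, the rest of the record has length at most
$$2+\frac2\eta+\frac{d_v\log(1+2/\eta)}{\log m}\le\frac{\eta^2d_v}4\le\frac{\eta b_v}\delta.$$
Sum over $v$ and use $2/(1-2\eta)+\eta\le2+6\eta$. ∎

### A.2 Assembling the proofs of Theorem 2 and Proposition 1

Choose $\eta\le1/10$ with $2(1+\varepsilon)(1-\eta)\ge(1+\eta)(2+6\eta)$. By (2) and Lemma 2 with $z=-\eta$,
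$$\Pr(g(H')\ge0)\le\exp\bigl(-(1-\eta)\theta b-\eta Ia/2\bigr).$$
We have $\theta\delta\ge2(1+\varepsilon)\log m$. By (1), for large $\delta_0$,
$$I\delta^2\ge\tfrac23\min(2\log m,\delta)\log m\ge128\eta^{-3}\log m.$$
So the probability is at most $m^{-(1+\eta)\ell}$, where $\ell$ is the length of the word of $H'$. The sum over all nonempty words is $O(m^{-\eta})$. This proves Theorem 2.

For Proposition 1, a competitor must have $a\ge b$. It is contained in $\widetilde H$ with probability $p^a\le p^{(1-\eta)b+\eta a}$. Since $\delta\log(1/p)\ge2(1+\varepsilon)\log m$, this is again at most $m^{-(1+\eta)\ell}$ for large $\delta_0$. ∎

## B Proof of Theorem 3

### B.1 The two constructions

For part 2, choose two sets $V_1,V_2$ of $\Omega(m)$ vertices of degree $d$, with all chosen vertices at mutual distance at least 3. Fix an edge $e_v$ at each $v\in V_1$. If $e_v$ has noise edges to all of $S_w$ for some $w\in V_2$, then moving $e_v$ from $S_v$ to $S_w$ gains $d-(d-1)=1$. These $\Omega(m^2)$ events are independent and have probability $p^d$. So whp one of them occurs.

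For $d=3$, let $G$ consist of an even number of copies of $K_4$, split into two equal groups. Each copy has total score 12. A random bipartite graph with sides of size $N$ has a perfect matching whp if $Np-\log N\to\infty$ (Erdős and Rényi 1964). So whp the noise contains a perfect matching between the edge sets of the two groups.

Take as stars the matched pairs and the six-element edge sets of the copies. The score is $3+9=12$ per copy, plus 2 for every noise edge inside a copy. Whp there is such a noise edge, so $H$ is not nearest.

### B.2 Exchanges

We now prove part 1. Constants may depend on the bound on $\Delta$.

An *exchange* consists of a nonempty set $U\subseteq V$ and a family $\mathcal C$ of subsets of $E$ such that:

- replacing the stars $S_v$, $v\in U$, by $\mathcal C$ gives the stars of a graph $G'$;
- no member of $\mathcal C$ is a star of $G$;
- the intersection graph of $\mathcal C\cup\{S_v:v\in U\}$ is connected.

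Suppose that $\hat H\ne H$. Discard the stars common to $G$ and $\hat G$, and take the components of the intersection graph of the remaining stars. By Theorem 1, each component is an exchange. Their gains sum to $g(\hat H)\ge0$, so one of them has nonnegative gain.

Let $\nu(K)$ count the noise edges inside a set $K$, and put $J=\sum_{C\in\mathcal C}\nu(C)$. Nonnegative gain means that
$$2J\ge a+b.\tag{5}$$
Since $J\le a$, this implies $a\ge b$.

When $d=4$, call a component $K$ of a member of $\mathcal C$ *exceptional* if it is a complete graph and $\nu(K)\ge1$. It then has at least four vertices. When $d\ge5$, no component is exceptional. Let $q$ count the exceptional components. Whp the exchange found above satisfies
$$|C|\le8\Delta\ \text{ for all members},\qquad\nu(K)\le\frac{d-1}2\ \text{ for all their components},\qquad q\le\sqrt m.\tag{6}$$

To see this, put $s=8\Delta+1$. A set of size at least $s$ and nonnegative score has an $s$-subset spanning at least $2\Delta s$ edges of $\widetilde H$. At least $\Delta s\ge ds$ of these are noise edges. The expected number of such $s$-sets is $O(m^sp^{ds})=o(1)$.

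Next, there are $O(m)$ connected edge sets of size at most $8\Delta$. Each contains at least $d/2$ noise edges with probability $O(p^{d/2})=o(1/m)$. For $d=4$, the expected number of these sets that contain a noise edge is $o(\sqrt m)$. This proves (6).

The components of $G[U]$ are called *islands*. Let $h$ be their number, and put
$$k=|U|,\qquad R=\sum_{C\in\mathcal C}(\kappa(C)-1).$$
The next two lemmas are deterministic consequences of (5) and (6).

**Lemma 4.** *$2J\ge k$ and $2J\ge dh+2q$.*

*Proof.* Every edge of a member of $\mathcal C$ touches exactly one island. If two edges of a member meet at $w$, then $w\in U$, since otherwise two stars of $G'$ would share two edges. In particular, edges of a member that touch different islands are disjoint.

Let $i(C)$ count the islands that $C$ touches. Connectivity gives $\sum_C(i(C)-1)\ge h-1$.

Let $v\in U$ have $r_v$ neighbours in $U$, and put $c_v=d-1-\min(2,r_v)\ge1$. On an island with one, two, or at least three vertices, the sum of the $c_v$ is at least $d-1$, $2(d-2)$ or $3(d-3)$ respectively. Each of these is at least $d-1$.

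Call $v\in U$ *broken* if no member contains $S_v$. We claim that then $b_v\ge c_v$. The set $S_v$ is not a clique of $L(G')$, so Lemma 1(2), applied in $G'$, settles the case $r_v\ge2$.

Suppose $r_v\le1$. Each edge $vw$ with $w\notin U$ lies in exactly one member. If these edges are not all in the same member, then $b_v\ge d_v-r_v-1$. If they are, then the one remaining edge of $S_v$ is adjacent to none of them in $L(G')$, and $b_v=d_v-1$. This proves the claim.

Now let a member $C$ contain $j$ whole stars of $G$ and have $q(C)$ exceptional components. We claim that
$$a(C)\ge i(C)-1+\sum_{v:\,S_v\subseteq C}c_v+3q(C).\tag{7}$$
If $j=0$, count the pairs between different islands and three pairs inside each exceptional component.

If $j\ge1$, choose $S_v\subseteq C$ with $c_v$ largest. Every edge of $C\setminus S_v$ is disjoint from at least $c_v+1$ edges of $S_v$. We have $|C\setminus S_v|\ge i(C)-1$. We also have $|C\setminus S_v|\ge j$. For $j=1$ this holds because $C\ne S_v$, and for $j\ge2$ the other stars supply at least $3(j-1)/2$ edges. Finally, each exceptional component has three disjoint pairs that avoid $v$, because it has at least five vertices if it contains $v$. This proves (7).

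Summing these bounds gives
$$2J\ge a+b\ge h-1+\sum_{v\in U}c_v+3q\ge dh-1+3q.$$
So $2J\ge k$, and the second assertion follows unless $q=0$ and $2J=dh-1$.

In that case $d$ and $h$ are odd and all the bounds above are tight. As $d\ge5$, every island is a single vertex. The members of $\mathcal C$ then partition the union of the disjoint stars $S_v$, $v\in U$. Each broken star has $b_v=d-1$, so it splits into two parts of sizes 1 and $d-1$.

Equality in (7) forces a member that touches several islands to consist of two single edges, or of a whole star and a single edge. So each such member touches two islands, and each island touches at most one such member. Connectivity gives $h\le2$, and hence $h=1$. But then $a=0<b$, a contradiction. ∎

**Lemma 5.** *$2J\ge dR-2q/3$.*

*Proof.* For $K\subseteq E$ define
$$\psi(K)=\sum_{e\in K}\bigl[(d-\alpha_K(e))^+-(\beta_K(e)-1)\bigr].$$
This is additive over components and vanishes on stars of $G$.

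Let $e=uv$ have values $\alpha,\beta$ and $\alpha',\beta'$ in its two stars of $G'$. It loses $d_u+d_v+2-\alpha-\beta-\alpha'-\beta'$ of its neighbours in $H$. Moreover,
$$d_u+d_v\ge\max(d,\alpha)+\max(d,\alpha').$$
This is clear if $\alpha$ and $\alpha'$ are attained at different ends, or if one of them is at most $d$. Otherwise both are attained at one end, say $u$, and $\alpha+\alpha'\le d_u+1$. Summing over $e$ gives $2b\ge\sum_{C\in\mathcal C}\psi(C)$.

Inequality (5) is equivalent to $(d-1)J\ge a+(d-3)(a-J)+(d-2)b$. Let $a^\times(C)$ count the pairs of edges in different components of $C$. Then
$$2(d-1)J\ge\sum_{C\in\mathcal C}\Bigl[2a^\times(C)+\sum_K\Phi(K)\Bigr],\tag{8}$$
where $K$ runs over the components of $C$ and
$$\Phi(K)=(d-2)\bigl(\psi(K)+2a(K)\bigr)-2(d-3)\nu(K)\ge(d-2)\psi(K).$$

Let $K$ have $s$ edges. We have two bounds:
$$\psi(K)\ge s(d-s)+2a(K),\qquad(d-2)\psi(K)\ge-4a(K).\tag{9}$$
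The first holds because $e$ is disjoint from $s+1-\alpha-\beta$ edges of $K$. The second follows from Lemma 1(1) and the inequality
$$(d-2)\bigl[(\beta-1)-(d-\alpha)^+\bigr]\le(\alpha-2)(\beta-1).$$
This rearranges to $(\beta-1)(d-\alpha)\le(d-2)(d-\alpha)^+$, which is true because $1\le\beta\le\alpha$.

If $s<d$, the first bound gives $\Phi(K)\ge(d-1)(d-2)$. If $s\ge d$, we claim that $\Phi(K)\ge0$, except that $\Phi(K)\ge-2$ for exceptional $K$. If $a(K)=0$, then all edges of $K$ share a vertex and $\Phi(K)=0$. Otherwise $a(K)\ge s-3$, and there are three cases.

- Let $d\ge5$ and $s\le d+1$. The first bound in (9) gives $\psi(K)\ge0$.
- Let $d\ge5$ and $s\ge d+2$. The second bound and (6) give $\Phi(K)\ge(2d-8)(d-1)-(d-3)(d-1)\ge0$.
- Let $d=4$. Then $\psi(K)+2a(K)$ is a nonnegative integer and $\nu(K)\le1$, so $\Phi(K)\ge-2$. A negative value requires $\nu(K)=1$ and equality in Lemma 1(1). Then every two disjoint edges of $K$ span a $K_4$. An edge leaving a largest clique would extend that clique, so $K$ is complete and hence exceptional.

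Suppose that $C$ has $x$ components with fewer than $d$ edges and $y$ other components. Its term in (8), increased by $2q(C)$, is at least
$$x(x-1)+2dxy+d^2y(y-1)+(d-1)(d-2)x=d(d-1)(x+y-1)+\zeta(\zeta+1),$$
where $\zeta=x+d(y-1)$. As $\zeta$ is an integer, $\zeta(\zeta+1)\ge0$. So $2(d-1)J\ge d(d-1)R-2q$, which gives the lemma. ∎

### B.3 Assembling the proof of Theorem 3

Fix $k$, $h$ and $R$. We count the exchanges with members of size at most $8\Delta$, together with a choice of the noise edges inside the members.

By Lemma 1(3) and $k^h/h!\le\mathrm e^k$, there are at most $\mathrm e^{O(k)}(m/k)^h$ choices of $U$.

The family $\mathcal C$ has $c\le\Delta k$ members, all inside a fixed set of at most $\Delta k$ edges. A member with $\kappa$ components can be chosen in $O((\Delta k)^\kappa)$ ways. No member occurs more than twice. So the number of families is at most
$$\sum_{c\le\Delta k}\mathrm e^{O(k)}\frac{(\Delta k)^{R+c}}{c!}\le\mathrm e^{O(k)}k^R.$$
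The noise edges inside the members can be chosen in $\mathrm e^{O(k)}$ ways.

We claim that every choice satisfying (5) and (6) has
$$(m/k)^hk^R\le2^km^{2J/d}.$$
For $q=0$ this is immediate from Lemmas 4 and 5. For $q>0$ we have $d=4$, and these lemmas bound the left side by $m^{J/2}(k^4/m^3)^{q/6}$. The last factor is at most 1 if $k\le m^{3/4}$. Otherwise it is at most $m^{\sqrt m}\le2^k$.

Write $p=\lambda m^{-2/d}$, where $\lambda\to0$. A given choice occurs with probability at most $p^J$, and $J\ge k/2$. There are $O(k^2)$ pairs $(h,R)$. So the probability that some choice occurs is at most $\sum_{k\ge1}\mathrm e^{O(k)}\lambda^{k/2}=o(1)$. ∎

## C Proof of Theorem 4

Put $Q=\Delta D\log m=m^{o(1)}$. By (1), $d_*^2/D\ge\frac13\min(2\log m,d_*)$, so $D=o(d_*^2)$.

### C.1 What the noise can supply

**Lemma 6.** *Define $\gamma=o(1)$ by $m^\gamma=\Delta\log m$, and fix $z$ with $|z|\le1/4$. Whp every $C\subseteq E$ satisfies*
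$$(1+z)\frac{2X(C)}{d_*}\le\kappa(C)+(z+2z^2)\frac{2a(C)}D+\gamma|C|.$$

*Proof.* By Lemma 2 and Markov's inequality, a set with $s$ edges and $\kappa$ components fails with probability at most $m^{-\kappa-\gamma s}$. By Lemma 1(3) applied to $H$, there are at most $m^\kappa(4\mathrm e\Delta)^s$ such sets. The total is at most $\sum_{s\ge1}s(4\mathrm e/\log m)^s=o(1)$. ∎

For fixed $p$, the number $D$ is the known asymptotic size of the largest set of density $1-p$ in a random graph (see Balister et al. 2019). We need such sets to exist under constraints that depend on the noise. The next proof combines a truncated second moment with the packing argument of Bollobás (1988).

**Lemma 7.** *Fix $0<\eta<1/4$ and put $s=\lfloor(1-\eta)D\rfloor$. Whp the following holds. For every $W\subseteq E$ with $|W|\ge m/Q$, and every graph $F\supseteq H$ on $E$ with degrees at most $4Q$, there is an $F$-independent $s$-set $C\subseteq W$ with $X(C)\ge(1-2\eta)sd_*/2$.*

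*Proof.* Fix $W$ and $F$, and put $B=\binom{|W|}s$. At least $B/2$ of the $s$-subsets of $W$ are independent, because $s^2Q=o(|W|)$. Call such a set $C$ *good* if
$$X(C)\ge(1-2\eta)sd_*/2\qquad\text{and}\qquad X(T)\le(1-\eta/2)|T|d_*/2\ \text{ for all }T\subseteq C.$$
Put $w_C=\mathrm e^{\theta X(C)}$ if $C$ is good, and $w_C=0$ otherwise.

The factor $\mathrm e^{\theta X(C)}$ is the density of the measure under which each sign inside $C$ equals 1 with probability $1-p$. Under that measure, $X(T)$ has mean
$$(1-2p)\binom{|T|}2\le(1-\eta)|T|d_*/2,$$
with asymptotic equality for $T=C$. By Hoeffding's inequality, each of the $2^s+1$ conditions fails with probability at most $\exp(-\eta^2d_*^2/16)$. Since $s=o(d_*^2)$, we get $\mathbb Ew_C\ge1/2$. So $Z=\sum_Cw_C$ has mean at least $B/4$.

Let $T=C\cap C'$ have size $j$. The variable $\mathrm e^{\theta(X(C)+X(C')-X(T))}$ has mean 1. We bound the remaining factor $\mathrm e^{\theta X(T)}$ either trivially or by goodness, and obtain
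$$\mathbb Ew_Cw_{C'}\le\min\bigl(m^{j^2/d_*},\ m^{(1-\eta/2)j}\bigr).$$
The proportion of pairs of $s$-sets that overlap in $j$ elements is at most $(s^2Q/m)^j$. Use the first bound for $j\le10/\eta$ and the second for larger $j$. Summing over ordered pairs, including $C=C'$, we find that
$$Z_2=\sum_{|C\cap C'|\ge2}w_Cw_{C'}\qquad\text{has}\qquad\mathbb EZ_2\le B^2m^{-2+o(1)}.$$

Let $Y$ be the largest number of good sets that pairwise share at most one element. The theorem of Motzkin and Straus (1965) says that nonnegative weights on a graph with independence number $Y$ satisfy
$$\Bigl(\sum_iw_i\Bigr)^2\le Y\Bigl(\sum_iw_i^2+2\sum_{ij\text{ an edge}}w_iw_j\Bigr).$$
Thus $Z^2\le YZ_2$. By Cauchy–Schwarz, $\mathbb EY\ge(\mathbb EZ)^2/\mathbb EZ_2\ge m^{2-o(1)}$.

Changing one sign changes $Y$ by at most 1. The bounded differences inequality therefore gives $\Pr(Y=0)\le\exp(-m^{2-o(1)})$. There are only $\exp(m^{1+o(1)})$ choices of $(W,F)$. ∎

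**Lemma 8.** *Assume the conclusion of Lemma 7. Let $G'$ have edge set $E$ and degrees at most $Q$. Any family of its stars, of total size $N$, can be replaced by stars of total score at least $(1-2\eta)(N-2m/Q)d_*/2$.*

*Proof.* Dissolve the chosen stars. While at least $2m/Q$ of the resulting singletons remain, they cover a set $W$ of at least $m/Q$ edges. Apply Lemma 7, taking $F$ to be the union of $H$ and the current line graph. Merge one singleton for each element of the set $C$ that it supplies. Since $C$ is independent in $F$, the conditions of Theorem 1 are preserved. All degrees remain at most $Q$. ∎

### C.2 The optimal gain

Put $\Gamma=\frac12\sum_vd_v(d_*-d_v)^+$. Apply Lemma 8 to the stars of $G$ of size less than $d_*$. Since $\eta$ is arbitrary, whp
$$g(\hat H)\ge\Gamma-o(md_*).\tag{10}$$

From now on, $C$ runs over the stars of a pseudo-inverse $\hat G$. Lemma 6 with $z=-1/4$ gives
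$$\frac{3X(C)}{2d_*}\le2|C|-\frac{a(C)}{4D}.\tag{11}$$
By (2), $\sum_CX(C)\ge0$, so $\sum_Ca(C)\le16mD$. Lemma 1(1) then gives $\sum_C\sum_{e\in C}(\beta_C(e)-1)(\beta_C(e)-2)\le64mD$. By Cauchy–Schwarz,
$$\sum_C\sum_{e\in C}\beta_C(e)=O(m\sqrt D)=o(md_*).\tag{12}$$

Let $\varphi(x)=x+d_*/x$. For an edge $e=uv$ with stars $C,C'$ in $\hat G$, write $\alpha=\alpha_C(e)$ and $\alpha'=\alpha_{C'}(e)$, and put
$$\rho_e=\max(d_u,d_*)+\max(d_v,d_*)+2-\varphi(\alpha)-\varphi(\alpha').$$
Call $e$ *aligned* if its stars can be assigned to its ends so that $\alpha=|C\cap S_u|$ and $\alpha'=|C'\cap S_v|$. Then $\rho_e\ge0$, because $x+M/x\le M+1$ for $1\le x\le M$.

If $e$ is not aligned, both maxima are attained only at one end, say $u$. Then $\alpha,\alpha'\ge2$ and $\alpha+\alpha'\le d_u+1$. So $\varphi(\alpha)+\varphi(\alpha')$ equals $d_*+4$ if $\alpha=\alpha'=2$, and is at most $d_u+1+5d_*/6$ otherwise. In both cases $\rho_e\ge d_*/6$.

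Put $\pi(C)=\kappa(C)-2X(C)/d_*$. Lemma 6 with $z=0$ gives $\pi(C)\ge-\gamma|C|$. We also have
$$\kappa(C)\le\sum_{e\in C}\frac1{\alpha_C(e)},\qquad2t(C)=\sum_{e\in C}(\alpha_C(e)+\beta_C(e)-2),\qquad2|E(H)|=\sum_vd_v^2-2m.$$
Substituting these and (12) into $g(\hat H)=\sum_C\sigma(C)-|E(H)|$ gives
$$2g(\hat H)\le2\Gamma-\sum_e\rho_e-d_*\sum_C\pi(C)+o(md_*).$$
Together with (10), this proves (3). It also shows that
$$\sum_e\rho_e=o(md_*),\qquad\sum_C|\pi(C)|=o(m).\tag{13}$$

Finally, Lemma 6 rearranges to
$$z\Bigl(\kappa(C)-\frac{2a(C)}D\Bigr)\le(1+z)\pi(C)+\frac{4z^2a(C)}D+\gamma|C|.$$
Apply this with both $z$ and $-z$, and sum over $C$. We get $\sum_C|\kappa(C)-2a(C)/D|\le64|z|m+o(m)$. Since $|z|$ can be arbitrarily small,
$$\sum_C\Bigl|\kappa(C)-\frac{2a(C)}D\Bigr|=o(m).\tag{14}$$

### C.3 Assembling the different cases

Let $\omega\to0$ sufficiently slowly. Call an edge *typical* if $\rho_e\le\omega d_*$ and each of its ends is light or heavy. Call a star $C$ *typical* if it has at most $\omega|C|$ atypical edges and $|\kappa(C)-2a(C)/D|\le\omega|C|$. By (13) and (14), there are $o(m)$ atypical edges, and the atypical stars have total size $o(m)$.

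A typical edge $e$ is aligned. If its star $C$ is assigned to its end $u$, then $\alpha=|C\cap S_u|$ satisfies
$$\varphi(\alpha)\ge\max(d_u,d_*)-\omega d_*.$$

- If $u$ is light, convexity of $\varphi$ excludes $2\le\alpha\le(1-\varepsilon)d_*$. So $\alpha=1$, and $e$ is an isolated edge of $C$.
- If $u$ is heavy, then $\alpha\ge d_u-(1+\omega)d_*\ge\varepsilon d_*/2$. Hence $\alpha\ge d_u-\omega d_*-2/\varepsilon$.

Say that $C$ *captures* a heavy vertex $u$ if $|C\cap S_u|\ge d_u-\omega d_*-2/\varepsilon$. This quantity is $(1-o(1))d_u$, and it is at least $(1+\varepsilon/2)\max(d_*,D/2)$.

Let $C$ be a typical star with $r$ isolated edges. Each of its other components contains an atypical edge or has at least $d_*$ edges. So $\kappa(C)=r+o(|C|)$, and
$$2a(C)=rD+o(|C|D).\tag{15}$$

**No captured vertex.** Then $r=(1-o(1))|C|$. By (15), $|C|\to\infty$, so $2a(C)=(1-o(1))|C|^2$. Now (15) gives $|C|=(1+o(1))D$. This is Case II.

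**A captured vertex $u$.** Each isolated edge is disjoint from all of $C\cap S_u$. So $2a(C)\ge(1+\varepsilon/2)rD$. By (15), $r=o(|C|)$ and $a(C)=o(|C|D)$.

Suppose that $C$ also captured a vertex $v\ne u$. Every edge of $C$ other than $uv$ avoids $u$ or $v$, so it would be disjoint from at least $D/2-2$ edges of $C$. This contradicts the bound on $a(C)$. So every typical edge of $C$ is isolated or lies in $S_u$, and $|C\triangle S_u|=o(d_u)$. This is Case I.

A heavy vertex is recovered whenever it has a typical edge whose two stars are typical. So the unrecovered heavy vertices have total degree $o(m)$, and there are $o(m/d_*)$ of them.

### C.4 Counting the vertices

No vertex is recovered twice, because two stars share at most one edge. So the number of typical stars in Case I is $\#\{v\text{ heavy}\}-o(m/d_*)$, and their total size is $\sum_{v\text{ heavy}}d_v+o(m)$. The typical stars in Case II therefore have total size $\sum_{v\text{ light}}d_v+o(m)$. Their number is $D^{-1}\sum_{v\text{ light}}d_v+o(m/D)$.

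There are $o(m/d_*)$ atypical stars of size greater than $d_*/2$. It remains to count the stars of size at most $d_*/2$. Let $N$ be their total size. Their total score is at most $Nd_*/4$.

Every star of $\hat G$ has $X(C)\ge-t(C)\ge-\Delta|C|$. So (11) gives $\binom{|C|}2=a(C)+t(C)=O(\Delta D|C|)$, and hence $|C|\le Q$. We may therefore apply Lemma 8 to the small stars of $\hat G$, with $\eta=1/8$. Since $\hat G$ is optimal,
$$\frac38\Bigl(N-\frac{2m}Q\Bigr)d_*\le\frac{Nd_*}4.$$
Thus $N\le6m/Q=o(m/d_*)$. This proves (4) and completes the proof of Theorem 4. ∎
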